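\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\calS{\mathcal{S}}
\def\calA{\mathcal{A}}
\def\calP{\mathcal{P}}
\def\calM{\mathcal{M}}
\def\calO{\mathcal{O}}
\def\Reg{\mathrm{R}}
\def\reg{\mathrm{reg}}
\def\KL{\mathrm{KL}}

\title{A Short Proof of State-free Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Pacchiano and Zhang showed that a tabular MDP can be learned without
knowing its state space, with regret that depends only on the reachable
states. We give a short, self-contained proof of both forms of their result:
the black-box reduction and the sharper bound for adversarial losses. A single
potential controls which states are admitted, ordinary confidence intervals
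replace their two-interval construction, and a truncated transition matrix
replaces the long occupancy-measure calculation. The leading terms are
unchanged and the lower-order terms are smaller.
\end{abstract}

\section{Introduction}

A tabular reinforcement learning (RL) algorithm is usually given the state
space in advance. Its confidence widths and its regret bound then grow with
the number of states, even if most of them can never be reached.
\citet{cpz} removed this requirement with a reduction called \texttt{SF-RL}.
Let $\calS^\Pi$ be the set of reachable states, and let $S$ count those that
some policy reaches with probability above $\epsilon$. Consider $T$ episodes
with horizon $H$ and $A$ actions. Apart from a term
$\epsilon H|\calS^\Pi|T$, their Theorem~5.2 says that \texttt{SF-RL} loses
only a factor $\sqrt S$ against the guarantee of any base algorithm. Their
Theorem~6.2 removes that factor for the base algorithm \texttt{UOB-REPS},
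giving $\tilde\calO(HS\sqrt{AT})$.

We prove both theorems, with three simplifications.
\begin{enumerate}
\item \emph{One potential.} A single supermartingale shows that no rarely
reachable state is admitted. States need not be ranked by arrival or given
random confidence levels.
\item \emph{Ordinary confidence intervals.} One interval per transition, built
from all the data, is valid by a plain union bound. There is no sample
splitting and no second interval to compensate for it.
\item \emph{Truncation.} The hardest step of the original proof adapts
Lemma~4 of \citet{jin} and then invokes Lemma~C.6 of \citet{lee}. We replace
all of this by a few lines of matrix algebra (Lemma~\ref{lem:occ}).
\end{enumerate}
The algorithm and the outer regret decomposition remain those of \citet{cpz},
and most of the saving is in the sharper theorem. No lemma from the RL
literature is assumed.

Sections~2 and~3 cover earlier work and the model. Section~4 explains where
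the difficulty lay. Sections~5 and~6 prove the two bounds, with routine
calculations in the appendix.

\section{Related Works}

\paragraph{State-free algorithms:}
The problem, the pruned MDP, the admission threshold and the idea of keeping
transition data across restarts are due to \citet{cpz}. Theirs is the only
earlier proof of these theorems that we know of.

\paragraph{Adversarial MDPs:}
Mirror descent over occupancy measures was developed by \citet{zimin} and
\citet{rosenberg}. \texttt{UOB-REPS} \citep{jin} adds upper occupancy bounds
and the implicit exploration of \citet{neu}; Appendix~\ref{app:omd} condenses
their analysis. For a known state space and an oblivious adversary, the
dependence on the number of states has since been reduced to a square root
\citep{kulkarni,li,zhang}. Those results use different algorithms and are not
needed here.

\paragraph{Multiplicative comparisons:}
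Splitting a Bernstein width into $P/H$ and a term of order $1/N$ is familiar
from \citet{azar}. \citet{qiao} use the fact that kernels within a factor
$1+1/H$ have occupancies within a constant factor. Substochastic kernels also
appear in the algorithms of \citet{li} and \citet{zhang}.
Lemma~\ref{lem:occ} applies these ideas to a kernel that exists only in the
analysis, so no transition needs a minimum number of samples. The potential
in Lemma~\ref{lem:admit} is a form of the method of mixtures \citep{robbins}.

\section{Problem Formulation}

\textbf{Markov Decision Process:}
The finite state space is divided into layers
$\calS_1=\{s_1\},\calS_2,\dots,\calS_H$, followed by a terminal state, and
$h(s)$ is the layer of $s$. There are $A=|\calA|$ actions. An unknown kernel
$P$ leads from each layer to the next. In episode $t$ the learner picks
$\pi_t$ from a class $\Pi$ of Markov policies. The environment picks
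$\ell_t:\calS\times\calA\to[0,1]$, either i.i.d.\ or as a randomized function
of the past. The learner sees one trajectory and the losses along it. With
$\ell_t(\pi)$ the expected total loss of $\pi$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\ell_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi).
\]
We write $\pi_\star$ for the minimizer, and $\E_t$ for expectation given the
past, $\pi_t$ and $\ell_t$.

\medskip\noindent\textbf{Occupancy measure:}
$q^{Q,\pi}(s)$, $q^{Q,\pi}(s,a)$ and $q^{Q,\pi}(s,a,s')$ are the probabilities
of visiting a state, pair or triple under kernel $Q$ and policy $\pi$.

\medskip\noindent\textbf{State-free RL:}
Fix $\epsilon\in[0,1)$ and $\delta\in(0,1)$, and put
\[
\calS^{\Pi,\epsilon}=\Big\{s:\max_{\pi\in\Pi}q^{P,\pi}(s)>\epsilon\Big\},
\qquad \calS^\Pi=\calS^{\Pi,0}.
\]
States in $\calS^{\Pi,\epsilon}$ are \emph{heavy} and all others are
\emph{light}. Throughout, $S$ is the number of heavy states and $S_h$ is the
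number in layer $h$, with $S_{H+1}=0$. The learner knows none of $\calS$,
$\calS^\Pi$, $S$ and $T$.

\section{Technical challenges}

The first obstacle is that a learner who cannot count the states seems unable
to afford a union bound over them. \citet{cpz} therefore assign confidence
levels as states arrive. These levels are random, so the samples before an
arrival are set aside, and a second interval recovers the lost information.
However, only the analysis needs to know the range of the union bound. All
admitted states lie in the deterministic set $\calS^{\Pi,\epsilon}$. Once
$t\ge S^2$, a width involving $\log t$ covers every transition in that set,
and the earlier episodes cost only $\calO(HS^2)$.

The second obstacle is that the usual formula for $q^{Q,\pi}-q^{P,\pi}$ weights
transition errors by occupancies under $Q$, while data are collected under
$P$. Substituting the formula into itself produces long sums of products of
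confidence widths. Instead we cap $Q$ at $(1+1/H)P$. Occupancies under the
capped kernel are at most $e$ times the true ones, and the mass removed after
$N$ samples is already of order $1/N$.

We use three classical facts. The first is the Azuma--Hoeffding inequality.
The second is the Pythagorean inequality for relative entropy, stated in
Appendix~\ref{app:omd}. The third is Ville's inequality: a nonnegative
supermartingale with initial value $v$ ever reaches $x$ with probability at
most $v/x$. In particular, if $X_t\in[0,B]$ is determined by the end of
episode $t$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:mean}
\sum_{t\le T}\E_tX_t\le2\sum_{t\le T}X_t+2B\log(1/\delta).
\end{equation}
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so
$\exp\big(\sum_{j\le t}(\E_jX_j/2-X_j)/B\big)$ is a supermartingale.

\section{The black-box reduction}

For a set of states $K\ni s_1$, the \emph{pruned MDP} $\calM^K$ follows the
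true MDP until it first leaves $K$. From then on it passes through auxiliary
states, one per layer, with a fixed action and zero loss. It has $|K|+H$
states. Write $P^K$ for its kernel, $\Pi^K$ for the restrictions to $K$ of the
policies in $\Pi$, and $\ell^K_t(\pi)$ for the expected loss in $\calM^K$. To
\emph{prune} a real trajectory, replace everything from its first state
outside $K$ by the auxiliary continuation. By construction, the result is
distributed as a trajectory of $\calM^K$.

Let $n_t(s)$ count the visits to $s$ in episodes $1,\dots,t$, and set
\[
\theta_t=2\epsilon t+\log(2H^2t^2/\delta)+1 .
\]

\paragraph{Algorithm \texttt{SF-RL} \citep{cpz}:}
Start with $K=\{s_1\}$. In each \emph{phase}, run a fresh copy of a base
algorithm \texttt{ALG} on the states of $\calM^K$, with policy class $\Pi^K$
and confidence $\delta/(2(|K|+H)^2)$. In episode $t$, extend its policy to
some $\pi_t\in\Pi$ and play $\pi_t$. If any states $s\notin K$ now have
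$n_t(s)>\theta_t$, add them to $K$ and start a new phase. Otherwise give
\texttt{ALG} the pruned trajectory.\footnote{The original pseudocode has
slightly different additive constants in its test and its update. We use the
constant of the test, as the original proof does.}
Let $K_t$ be the set in use during episode $t$.

\begin{assumption}\label{ass}
Run \texttt{ALG} with confidence $\delta'$ on any MDP with $n$ states, against
losses of the type considered (stochastic or adversarial). With probability at
least $1-\delta'$, for every $k$, its regret against its policy class after
$k$ episodes is at most $\reg(n,A,H,\log(HnAk/\delta'))\sqrt k$. The function
$\reg$ is nondecreasing in each argument.
\end{assumption}

\begin{theorem}\label{thm:bb}
Under Assumption~\ref{ass}, with probability at least $1-3\delta$,
\[
\Reg(T)\le
\reg\Big(S+H,A,H,\log\tfrac{2H(S+H)^3AT}{\delta}\Big)\sqrt{ST}
+4\epsilon H|\calS^\Pi|T+\calO\Big(HS\log\tfrac{2HT}{\delta}\Big).
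\]
\end{theorem}

For polynomial $\reg$, rescaling $\delta$ gives Theorem~5.2 of \citet{cpz}.
Their statement suppresses the last term, which in their proof has order
$H^2|\calS^\Pi|\log(HT/\delta)$.

\paragraph{Proof:}
We begin with the potential argument.

\begin{lemma}\label{lem:admit}
Whatever \texttt{ALG} does, with probability at least $1-\delta$ every
admitted state is heavy.
\end{lemma}
\begin{proof}
Let $\Phi_t=\sum_s e^{n_t(s)-\theta_t}$, summed over the light states visited
so far. Episode $t$ multiplies each existing term, in expectation, by at most
$(1+(e-1)\epsilon)e^{-2\epsilon}\le1$. It creates at most $H$ new terms, each
at most $\delta/(2H^2t^2)$. Hence $\Phi_t+\sum_{j>t}\delta/(2j^2)$ is a
nonnegative supermartingale starting below $\delta$. Admitting a light state
forces $\Phi_t>1$, so Ville's inequality gives the claim.
\end{proof}

Losses are nonnegative, so $\ell_t^K(\pi_\star)\le\ell_t(\pi_\star)$ and
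\begin{equation}\label{eq:split}
\Reg(T)\le
\underbrace{\sum_{t\le T}\big(\ell_t^{K_t}(\pi_t)-\ell_t^{K_t}(\pi_\star)\big)}_{\text{(I)}}
+\underbrace{\sum_{t\le T}\big(\ell_t(\pi_t)-\ell_t^{K_t}(\pi_t)\big)}_{\text{(II)}} .
\end{equation}

\noindent\textbf{Bounding (I):}
Given the history at its start, a phase is an initial segment of an
interaction between \texttt{ALG} and $\calM^K$. The discarded parts of
trajectories act only as extra randomness for the adversary. The $m$th phase
has $|K|\ge m$, so the guarantee of Assumption~\ref{ass} holds in all phases
except with probability $\sum_m\delta/(2m^2)<\delta$. By
Lemma~\ref{lem:admit} there are at most $S$ phases, each with $|K|\le S$.
Their lengths $T_m$ satisfy $\sum_m\sqrt{T_m}\le\sqrt{ST}$, which gives the
first term.

\medskip\noindent\textbf{Bounding (II):}
Each summand is at most $H$ times the probability of leaving $K_t$. The
probability of meeting a light state is at most $\epsilon(|\calS^\Pi|-S)$. Let
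$X_t$ indicate that episode $t$ meets a heavy state outside $K_t$. A state is
visited at most $\theta_T+1$ times while outside $K$, so
$\sum_{t\le T}X_t\le S(\theta_T+1)$. By \eqref{eq:mean}, with probability at
least $1-\delta$,
\begin{equation}\label{eq:exit}
\begin{aligned}
\text{(II)}&\le H\big[\epsilon(|\calS^\Pi|-S)T+2S(\theta_T+1)+2\log(1/\delta)\big]\\
&\le4\epsilon H|\calS^\Pi|T+\calO\big(HS\log(2HT/\delta)\big).
\end{aligned}
\end{equation}
This proves Theorem~\ref{thm:bb}. \qed

\section{The improved regret bound}

Now take \texttt{ALG} to be \texttt{UOB-REPS}, and keep the transition counts
when a phase ends. So that its projections are defined, $\Pi$ is a product of
closed convex sets $\Pi(s)$ of action distributions, such as the class of all
policies.\footnote{For closed nonconvex $\Pi(s)$, run on the convex hulls and
draw an element of $\Pi(s)$ with the prescribed mean, independently at each
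state. No state repeats within an episode, so trajectory laws and heavy states
are unchanged. By Azuma--Hoeffding, the regret grows by
$\calO(H\sqrt{T\log(1/\delta)})$ except with probability $\delta$.}
We assume $H\le S$. Otherwise some layer is entirely light, so
$\epsilon|\calS^\Pi|\ge1$ and $\Reg(T)\le\epsilon H|\calS^\Pi|T$ trivially. Put
\[
L_t=\log(4At/\delta),\qquad L=L_T .
\]

\paragraph{Confidence sets:}
Let $N_t(s,a)$ and $M_t(s,a,s')$ count visits in the real trajectories before
episode $t$. Let $\calP_t$ consist of the kernels $Q$ on the states of
$\calM^{K_t}$ that agree with $P^{K_t}$ at auxiliary states and satisfy
\begin{equation}\label{eq:conf}
\Big|\sqrt{N_t(s,a)\,Q(s'|s,a)}-\sqrt{M_t(s,a,s')}\Big|\le2\sqrt{L_t}
\end{equation}
for all $a$ and all $s,s'\in K_t$ in consecutive layers. This is the usual
Bernstein interval in square-root form. The next lemma is a Chernoff bound and
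a union bound (Appendix~\ref{app:conf}).

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, the following holds whenever
$S^2\le t\le T$ and $K_t\subseteq\calS^{\Pi,\epsilon}$. We have
$P^{K_t}\in\calP_t$, and for all $Q\in\calP_t$, $s,s'\in K_t$ and $a\in\calA$,
\begin{equation}\label{eq:width}
|Q(s'|s,a)-P(s'|s,a)|\le\sqrt{P(s'|s,a)\,w_t(s,a)}+\kappa\,w_t(s,a),
\qquad w_t=\frac{cL}{\max\{1,N_t\}} .
\end{equation}
Here $\kappa=1$ and $c$ is an absolute constant.
\end{lemma}

We carry $\kappa$ along because the confidence sets of \citet{cpz} satisfy the
same lemma with $\kappa=|\calS^\Pi|$ (Appendix~\ref{app:cpz}). The proof
therefore covers their sets too.

\paragraph{The base algorithm:}
A new \emph{run} begins when $K$ changes or $t$ is a power of two. A run inside
$[2^k,2^{k+1})$ uses the rate $\eta=\sqrt{L_{2^k}/(2^kA)}$.\footnote{Theorem~6.2
of \citet{cpz} does not specify the rate, and their appendix suggests a
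decreasing one. We use doubling because mirror descent with decreasing rates
needs extra care \citep{fang}.}
Let $\Delta_t$ be the set of occupancy measures $q^{Q,\pi}$ on triples, for
$Q\in\calP_t$ and $\pi\in\Pi^{K_t}$. It is closed and convex, being defined by
flow equations and convex cone constraints.

In the first episode of a run, $\hat q_t$ is the relative-entropy projection
onto $\Delta_t$ of the measure that is uniform on each layer. In later
episodes it is the projection of $\hat q_{t-1}e^{-\eta\hat\ell_{t-1}}$. The
learner plays the policy $\pi_t$ of $\hat q_t$ and sets, for $s\in K_t$,
\[
u_t(s,a)=\max_{Q\in\calP_t}q^{Q,\pi_t}(s,a),\qquad
\hat\ell_t(s,a)=\frac{\ell_t(s,a)\,I_t(s,a)}{u_t(s,a)+\eta}.
\]
Here $I_t(s,a)$ indicates that the pruned trajectory visits $(s,a)$, and
$\hat\ell_t=0$ at auxiliary states. If a projection does not exist, the
learner plays any policy in $\Pi$ and sets $\hat q_t=\hat\ell_t=0$ for the rest
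of the run.

\begin{theorem}\label{thm:sharp}
Run \texttt{SF-RL} with this base algorithm, using either the sets
\eqref{eq:conf} ($\kappa=1$) or those of \citet{cpz} ($\kappa=|\calS^\Pi|$).
With probability at least $1-6\delta$,
\[
\Reg(T)\le\calO\Big(HS\sqrt{ATL}+\epsilon H|\calS^\Pi|T+H(H+\kappa)S^3AL^2\Big).
\]
\end{theorem}

After rescaling $\delta$, this gives Theorem~6.2 of \citet{cpz}, including the
explicit form in their appendix. That form has lower-order terms
$|\calS^\Pi|S^4A\Lambda^2+|\calS^\Pi|S^5A^2\Lambda$, where
$\Lambda=\log(|\calS^\Pi|AT/\delta)$. Since $H\le S\le|\calS^\Pi|$, our last
term is at most a constant times the first of these. With the sets
\eqref{eq:conf} it is $\calO(H^2S^3AL^2)$.

\paragraph{Proof:}
We may assume $T\ge2S^2$, since $\Reg(T)\le HT$. Then
$\log(HSAT/\delta)=\calO(L)$. Term (II) of \eqref{eq:split} is bounded by
\eqref{eq:exit}. Let $t_0$ be the least power of two with $t_0\ge S^2$.
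Episodes before $t_0$ contribute at most $2HS^2$ to (I).

For the remaining episodes, work on the event $\mathcal G$ that the
conclusions of Lemmas~\ref{lem:admit} and~\ref{lem:conf} hold. Write
$q_t=q^{P^{K_t},\pi_t}$, take inner products over $K_t\times\calA$, and define
\[
D_t=\sum_{z\in K_t}\max_{Q\in\calP_t}\big|q^{Q,\pi_t}(z)-q_t(z)\big| .
\]
The standard mirror-descent calculation (Appendix~\ref{app:omd}) reduces the
regret to these quantities.

\begin{lemma}\label{lem:omd}
On $\mathcal G$, outside an event of probability at most $2\delta$, episodes
$t_0,\dots,T$ contribute at most
$2\sum_{t=t_0}^TD_t+\calO(HS\sqrt{ATL}+S^2AL^2)$ to \textup{(I)}.
\end{lemma}

The maximizing kernel in $D_t$ may differ from one state to the next.
Truncation handles this by giving an entrywise bound that does not depend on
$Q$.

\begin{lemma}\label{lem:occ}
If $K_t\subseteq\calS^{\Pi,\epsilon}$ and \eqref{eq:width} holds, then
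$D_t\le eH\langle q_t,b_t\rangle$, where
\[
b_t(s,a)=\sqrt{S_{h(s)+1}\,w_t(s,a)}+2(H+\kappa)S^2\,w_t(s,a).
\]
\end{lemma}
\begin{proof}
Drop the index $t$. Identify each kernel $Q$, including $P$, with the
substochastic $K\times K$ matrix $Q(s,s')=\sum_a\pi(a|s)Q(s'|s,a)$. For any
substochastic matrix $U$ leading from each layer to the next, put
\[
G_U=(I-U)^{-1}=I+U+\dots+U^{H-1}.
\]
Its entries are visiting probabilities, so they lie in $[0,1]$, and each row
sums to at most $H$. Its row $s_1$ is the state occupancy vector $q_U$, and
\begin{equation}\label{eq:res}
q_U-q_V=q_U(U-V)G_V .
\end{equation}

Let $W(s,s')$ be the average of the right side of \eqref{eq:width} over
$a\sim\pi(\cdot|s)$, and let $\bar w(s)$ be the same average of $w(s,a)$.
Since $\sqrt{Pw}\le P/H+Hw$,
\[
|Q-P|(s,s')\le W(s,s')\le P(s,s')/H+(H+\kappa)\bar w(s).
\]
Define, entrywise,
\[
R=\min\{Q,\ (1+1/H)P\}.
\]
Then $q_R\le e\,q_P$ and $0\le(Q-R)(s,s')\le(H+\kappa)\bar w(s)$. By
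\eqref{eq:res},
\[
\|q_Q-q_R\|_1=\|q_R(Q-R)G_Q\|_1\le eHS(H+\kappa)\langle q,w\rangle=:\rho .
\]
By \eqref{eq:res} again,
\[
q_Q-q_P=q_R(Q-P)G_P+(q_Q-q_R)(Q-P)G_P .
\]
The entries of $QG_P$ and $PG_P$ lie in $[0,1]$, so those of their difference
lie in $[-1,1]$. Thus, for every $z\in K$ and every $Q\in\calP$,
\[
|q_Q(z)-q_P(z)|\le e\,(q_PWG_P)(z)+\rho .
\]
Summing over $z$ gives $D\le eH\|q_PW\|_1+S\rho$. By Cauchy--Schwarz, row $s$
of $W$ sums to at most
$\sum_a\pi(a|s)\big(\sqrt{S_{h(s)+1}w(s,a)}+S\kappa w(s,a)\big)$, and the lemma
follows.
\end{proof}

It remains to sum over episodes. Let $Y_t$ be the sum of $b_t(s,a)$ over the
pairs of the real trajectory with $s$ heavy. Then
$0\le Y_t\le\calO(H(H+\kappa)S^2L)$, and
$\langle q_t,b_t\rangle\le\E_tY_t$ on $\mathcal G$.

Over $n\le T$ visits to one pair, $\max\{1,N_t\}^{-1/2}$ sums to at most
$2\sqrt n$, and $\max\{1,N_t\}^{-1}$ sums to at most $2+\log T$. Each layer
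receives $T$ visits, so Cauchy--Schwarz gives
\[
\sum_{t\le T}Y_t\le\calO\Big(\sum_h\sqrt{S_hS_{h+1}ATL}+(H+\kappa)S^3AL^2\Big).
\]
Now use $\sum_h\sqrt{S_hS_{h+1}}\le S$ and $H\le S$, and apply
\eqref{eq:mean} to $Y_t$. Outside an event of probability at most $\delta$,
\[
\sum_{t=t_0}^TD_t\le\calO\big(HS\sqrt{ATL}+H(H+\kappa)S^3AL^2\big).
\]
Together with Lemma~\ref{lem:omd}, this bounds (I). The failure probabilities
are $2\delta$ for $\mathcal G$, $\delta$ for \eqref{eq:exit}, $2\delta$ for
Lemma~\ref{lem:omd} and $\delta$ for the last step. This proves
Theorem~\ref{thm:sharp}. \qed

\section{Conclusion}

Once the admitted states are known to lie in a fixed set, state-free learning
needs no special confidence intervals. The remaining occupancy estimate
follows from capping a plausible kernel at $(1+1/H)P$. That step is
deterministic, and it applies equally to \texttt{UOB-REPS} on a known state
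space. We have not addressed whether the recent minimax rates for adversarial
MDPs can be made state-free.

\appendix

\section{Omitted proofs for Section 6}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

A binomial variable $B$ with mean $\mu$ satisfies
\[
\Pr\big(|\sqrt B-\sqrt\mu|>\sqrt x\big)\le2e^{-x}.
\]
This is trivial for $\mu=0$. For $m,\mu>0$, put $r=\sqrt{m/\mu}$. Markov's
inequality for $r^B$ bounds the tail beyond $m$ by $e^{(r-1)\mu-m\log r}$.
This is at most $e^{-(\sqrt m-\sqrt\mu)^2}$ because $\log r\ge1-1/r$.

The successive outcomes of a pair $(s,a)$, padded with independent draws if
necessary, are i.i.d.\ with law $P(\cdot|s,a)$. Let $B_n$ count the
occurrences of $s'$ among the first $n$. We claim that
\begin{equation}\label{eq:bin}
\big|\sqrt{B_n}-\sqrt{nP(s'|s,a)}\big|\le2\sqrt{L_t}
\quad\text{for all }t\ge S^2,\ n\le t,\ a\in\calA\text{ and heavy }s,s',
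\end{equation}
except with probability $\delta/2$. For each $t$ there are at most
$S^2At\le At^2$ choices with $n\ge1$, so the failure probability is at most
$\sum_t2At^2e^{-4L_t}\le\sum_t\delta/(128t^2)<\delta/2$.

Taking $n=N_t(s,a)$ gives $P^{K_t}\in\calP_t$. If $n\ge1$, every $Q\in\calP_t$
has $|\sqrt Q-\sqrt P|\le4\sqrt{L/n}$ at this triple, so
$|Q-P|\le8\sqrt{PL/n}+16L/n$. Thus \eqref{eq:width} holds with $c=64$. For
$n=0$ it is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:omd}}\label{app:omd}

Let $J\subseteq[t_0,T]$ be a run with admitted set $K$ and rate $\eta$, and put
$q_\star=q^{P^K,\pi_\star}$. On $\mathcal G$ we have $q_\star\in\Delta_t$ and
$q_t\le u_t$ for $t\in J$. The inequality $\hat q_t\le u_t$ holds by
definition, so $\hat q_t\hat\ell_t\le I_t$. The run contributes to (I) the sum
over $t\in J$ of
\[
\langle q_\star,\hat\ell_t-\ell_t\rangle
+\langle\hat q_t-q_\star,\hat\ell_t\rangle
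+\big(\langle q_t,\ell_t\rangle-\langle\hat q_t,\hat\ell_t\rangle\big).
\]

\paragraph{First term.}
Fix a pair with a heavy state, and set $\tilde\ell_t=\ell_tI_t/(q_t+\eta)$ at
that pair, taking $I_t=q_t=0$ if the state is outside $K_t$. When $q_t>0$,
put $y=\eta\ell_tI_t/q_t$. Then $\eta\tilde\ell_t\le y/(1+y)\le\log(1+y)$, so
\[
\E_te^{\eta\tilde\ell_t}\le1+\eta\ell_t\le e^{\eta\ell_t}.
\]
This also holds when $q_t=0$. Apply Ville's inequality to the products of
$e^{\eta(\tilde\ell_t-\ell_t)}$, with a union bound over the $SA$ pairs and
$T$ starting times. On $\mathcal G$ we have $\hat\ell_t\le\tilde\ell_t$.
Hence, except with probability $\delta$,
\begin{equation}\label{eq:ix}
\sum_{t\in J}\big(\hat\ell_t(s,a)-\ell_t(s,a)\big)\le\frac{\log(SAT/\delta)}{\eta}
\quad\text{for all such runs and all }(s,a)\in K\times\calA .
\end{equation}
The mass of $q_\star$ is at most $H$, so the first term sums to at most
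$\calO(HL/\eta)$.

\paragraph{Second term.}
Let $\KL(q\|p)=\sum(q\log(q/p)-q+p)$. The Pythagorean inequality
\citep{csiszar} implies that if $p'$ minimizes $\KL(\cdot\|p)$ over a closed
convex set containing $q$, then $\KL(q\|p')\le\KL(q\|p)$. The divergence of
$q_\star$ from the uniform measure is at most $H\log(A(S+1)^2)$. Since
$e^{-x}\le1-x+x^2$ for $x\ge0$,
\[
\KL(q_\star\|\hat q_te^{-\eta\hat\ell_t})-\KL(q_\star\|\hat q_t)
\le\eta\langle q_\star-\hat q_t,\hat\ell_t\rangle
+\eta^2\langle\hat q_t,\hat\ell_t^2\rangle .
\]
In particular $q_\star$ stays feasible at finite divergence, so every
projection in the run exists. Telescope, and use $\hat q_t\hat\ell_t\le1$ and
\eqref{eq:ix}:
\[
\sum_{t\in J}\langle\hat q_t-q_\star,\hat\ell_t\rangle
\le\calO(HL/\eta)+\eta\sum_{t\in J}\sum_{s,a}\hat\ell_t(s,a)
\le\calO\big(HL/\eta+\eta SA|J|+SAL\big).
\]

\paragraph{Third term.}
Because $q_t\le u_t$ and $\hat q_t\le u_t$,
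\[
\langle q_t,\ell_t\rangle-\E_t\langle\hat q_t,\hat\ell_t\rangle
=\sum_{s,a}\frac{q_t\ell_t}{u_t+\eta}\,(u_t-\hat q_t+\eta)
\le\sum_{s,a}(u_t-\hat q_t+\eta)\le2D_t+\eta SA .
\]
We always have $\langle\hat q_t,\hat\ell_t\rangle\in[0,H]$. By
Azuma--Hoeffding, removing the conditional expectations over all of $[t_0,T]$
costs at most $H\sqrt{2T\log(1/\delta)}$, except with probability $\delta$.

\paragraph{Summing over runs.}
The block $[2^k,2^{k+1})$ contains at most $S$ runs. Apart from the $D_t$ and
the Azuma--Hoeffding term, it therefore contributes at most
\[
\calO\Big(HSL\sqrt{2^kA/L_{2^k}}+S\sqrt{2^kAL}+S^2AL\Big).
\]
Since $L_{2t}\le\frac32L_t$, the first two terms grow geometrically in $k$.
Also $2^k/L_{2^k}\le T/L$ for $2^k\le T$, and there are $\calO(L)$ blocks. The
total is $\calO(HS\sqrt{ATL}+S^2AL^2)$. \qed

\section{Details for the original confidence sets}\label{app:cpz}

This appendix is needed only if the sets of \citet{cpz} are used in place of
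\eqref{eq:conf}. We verify Lemma~\ref{lem:conf} for them, with
$\kappa=|\calS^\Pi|$.

Fix a triple with $s,s'\in K_t$ and write $p=P(s'|s,a)$. Let $\sigma$ be the
first episode by whose end both states have been visited. Split
$N=N_t(s,a)$ into $n_0$ visits up to and including episode $\sigma$ and $n_1$
later visits.\footnote{Their text and their counters differ on which side
episode $\sigma$ falls. We follow the text.}
Put $m_j=\max\{1,n_j-1\}$, and let $\bar p$ be the frequency of $s'$ among the
later visits (zero if there are none). Their constraint is
$Q(s'|s,a)\in\mathcal I^1\cap\mathcal I^2$, where
\[
\mathcal I^1=\Big[\bar p\pm\Big(4\sqrt{\tfrac{\bar p\lambda_1}{m_1}}
+\tfrac{20\lambda_1}{m_1}\Big)\Big],\qquad
\mathcal I^2=\Big[0,\tfrac{2d+24\lambda_2}{m_0}\Big].
\]
The interval $\mathcal I^2$ is replaced by $[0,1]$ unless $s$ was visited
before episode $\sigma$. Here $d\le|\calS^\Pi|$ counts the states seen before
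$\sigma$. With $i(s)\le Ht$ the arrival rank of $s$,
\[
\lambda_1=L_t+\log(i(s)^4+i(s')^4),\qquad\lambda_2=L_t+2\log i(s).
\]
As $H\le S\le t$, both lie between $L_t$ and $\calO(L)$.

\paragraph{Validity.}
The outcomes after the stopping time $\sigma$ are again i.i.d., so
\eqref{eq:bin} holds for them too, except with a further probability
$\delta/2$. For $n_1\ge1$ it gives
$|p-\bar p|\le4\sqrt{\bar pL_t/n_1}+4L_t/n_1$, so $p\in\mathcal I^1$. If $s$
was visited before $\sigma$, then at most one of the first $n_0$ outcomes is
$s'$. Hence \eqref{eq:bin} gives $n_0p\le(1+2\sqrt{L_t})^2\le9L_t$, so
$p\in\mathcal I^2$. An interval based on no samples contains $[0,1]$.

\paragraph{Width.}
The case $N\le1$ is trivial, so let $N\ge2$. If $n_1\ge N/2$, then
$m_1\ge N/4$ and $\sqrt{\bar p}\le\sqrt p+2\sqrt{L/n_1}$, so $\mathcal I^1$
has length $\calO(\sqrt{pL/N}+L/N)$. Otherwise $n_0>N/2\ge1$. Then $s$ was
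visited before $\sigma$ and $m_0\ge N/4$, so $\mathcal I^2$ has length
$\calO((|\calS^\Pi|+L)/N)$. In both cases \eqref{eq:width} holds with
$\kappa=|\calS^\Pi|$ and a large enough absolute constant $c$. \qed

\end{document}
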